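\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On a Noise Threshold for Tensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Small errors in the sites of a tensor network can cause a large error in the tensor it represents. We show that a stable representation always exists if sites may be added. Every tensor network with nonzero output can be converted into a projected entangled pair state (PEPS) of bond dimension two that represents the same tensor exactly and has a noise threshold. Suppose all of its sites are perturbed arbitrarily, by a relative amount $\eps$ below a very small absolute constant. Then the output changes only by a residual of prescribed relative size $\eta$, followed by an operator within $O(\eps)$ of the identity on each physical qubit and a nonzero scalar. For a PEPS with $n$ sites of bounded size that tolerates perturbations of size $\rho$, the number of sites grows by a factor polylogarithmic in $n/(\rho\eta)$. For a network with Gaussian integer entries on any graph, the conversion takes time polynomial in the input length and $\log(1/\eta)$. We also show that a number of sites logarithmic in $1/\eta$ can be necessary at any bond dimension, and that estimating a one-qubit density matrix of a PEPS remains \#P-hard when a small constant backward error is allowed in every site.
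\end{abstract}

\maketitle

\section{Introduction}\label{s.intro}

A tensor network stores a tensor of high order as the contraction of many small tensors, called sites. Matrix product states (MPS) and projected entangled pair states (PEPS) are the standard examples~\cite{CPSV}. In a computation the sites are known only approximately, because of rounding, truncation and incomplete optimization. How much of this error reaches the output depends on the network chosen to represent it.

Zhang and Solomonik~\cite{ZS} quantified this dependence to first order. They showed that the error in a site is amplified according to the norm of its environment, and that there is no amplification at the center of a canonical form. If all $n$ sites of a canonical MPS of bond dimension $D$ have relative error $\eps$, the worst-case error is $\eps(1+(n-1)\sqrt D)$. Their corresponding bound for columnwise canonical PEPS is exponential in the height of the lattice. Since canonical forms of PEPS are also expensive to find, they proposed to look for representations that are merely well conditioned.

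Several gauges and isometric forms are available for networks with loops~\cite{Acu,Eve,HOC,ZP}, but none is known to control the amplification for an arbitrary network. Errors of finite size raise further difficulties. For instance, the usual PEPS of the 2D toric code loses its topological order under arbitrarily small perturbations of the sites~\cite{Chen}. Stability under perturbations of constant size has been established for particular networks. These include a representation of the 3D toric code, under a generating set of uniform perturbations~\cite{WDVS}, and the high-temperature fixed point of the tensor renormalization group~\cite{KR}. We ask whether \emph{every} tensor network has a representation of moderate size that is stable under arbitrary perturbations of constant size.

We prove that it does. Given a network with output $T\neq0$ on $p$ qubits and a tolerance $\eta$, we construct a PEPS of bond dimension two whose output is exactly $T$. If every site of this PEPS is perturbed by a relative amount $\eps\le\eps_0$, the output becomes
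\begin{equation}\label{eq.intro}
z\,(A_1\otimes\cdots\otimes A_p)(T+E),\qquad z\ne0,\quad \|A_q-I\|_2=O(\eps),\quad \|E\|\le\eta\eps\|T\|.
\end{equation}
The threshold $\eps_0$ is an absolute constant. The scalar and the one-qubit operators cannot be avoided, since rescaling a site or acting on its physical leg is itself a sitewise perturbation. Up to the residual $E$, nothing else can go wrong. If the given network is a PEPS with $n$ sites of bounded size, and it tolerates perturbations of size $\rho$, then the new PEPS has $n\operatorname{polylog}(n/(\rho\eta))$ sites. Thus a network that needs polynomially many digits of precision is replaced by one of polynomial size that needs a constant number.

Statement \eqref{eq.intro} is an analogue of the threshold theorem for quantum circuits~\cite{AB,AGP06}. That theorem, and its extension to adversarial faults~\cite{BGV}, concerns evolutions that preserve the norm or the trace. A general tensor network corresponds instead to a postselected circuit~\cite{SWVC}. Thresholds for postselected circuits are known when the noise consists of quantum channels~\cite{AGP08,Fuj,FT}. The closest result is due to Harley, Witteveen and Malz~\cite{HWM}, who build on~\cite{ABN}. They protect postselected computation against depolarizing noise and deduce that injective PEPS are hard to contract. For stochastic noise of this kind the fault patterns have nonnegative weights, so the harmless patterns give a lower bound on the normalization. For sitewise perturbations the weights are arbitrary complex numbers. The harmless patterns change the normalization by an exponential factor and may cancel one another, so it is not enough to show that the harmful patterns have small weight.

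Our proof divides out the harmless patterns exactly, one length scale at a time. After the definitions in Section~\ref{s.tn}, we construct in Section~\ref{s.enc} an encoding in which a small isolated group of faults acts as a scalar or on a single physical qubit. It combines Shor's code~\cite{Shor} with the masking of circuits and look-up tables from cryptography~\cite{Cor,ISW}. In Section~\ref{s.red} we prove that noise of strength $\eps$ on the encoded network equals noise of strength $O(\eps^2)$ on the original one, up to a scalar and one-qubit operators. The recursive scheme is the level reduction of~\cite{AGP06}. Removing small clusters before coarse-graining is an idea from rigorous renormalization~\cite{BY,KR}. Section~\ref{s.main} proves the threshold theorem.

Section~\ref{s.meth} gives two consequences. First, in the new network every environment has norm within a constant factor of its value at a canonical center. Second, contracting a PEPS is \#P-hard even if the algorithm may choose any small constant perturbation of its input. In Section~\ref{s.low} we show that adding sites cannot be avoided: on a fixed graph, no gauge and no bond dimension achieves \eqref{eq.intro} for the GHZ state when $\eta$ is small. The constants in our construction are far from practical, and the resulting PEPS is not translation invariant.

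\section{Tensor Networks}\label{s.tn}

A tensor network $\T$ places a complex tensor $T^{(v)}$ at each site $v$ of a graph. Contracted legs, or bonds, join distinct sites. The other legs are physical. The contraction $T$ is the \emph{output} of $\T$. A PEPS is a network on a rectangle of the square lattice with open boundary, so an MPS is a special case. By padding with zeros we assume that all dimensions are powers of two, and we regard each leg as a group of qubits with basis $e_0,e_1$.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. By the Cauchy--Schwarz inequality, the Frobenius norm of a contraction is at most the product of the norms of its sites. The letter $C$ denotes absolute constants that may change from line to line, and $\ii=\sqrt{-1}$.

\begin{definition}[$\eps$-perturbation and stability radius]
As in~\cite{ZS}, an $\eps$-perturbation replaces every $T^{(v)}$ by $T^{(v)}+\delta^{(v)}$, where $\|\delta^{(v)}\|\le\eps\|T^{(v)}\|$. If $T\neq0$ and the new output is $\hat T$, the relative error is $\sE_r(\T,\delta)=\|\hat T-T\|/\|T\|$. The \emph{stability radius} $\rho(\T)$ is the largest $\rho\le1$ such that every $\rho$-perturbation has relative error at most $1$.
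\end{definition}

\begin{example}\label{ex.rad}
Let $\T$ have $n$ sites with at most $s$ entries each, and put $\Gamma(\T)=\prod_v\|T^{(v)}\|/\|T\|$. Multilinearity gives $\sE_r\le\Gamma(\T)((1+\eps)^n-1)$, and hence
\begin{equation}\label{eq.rad}
\rho(\T)\ge\frac1{2n\Gamma(\T)}.
\end{equation}
A canonical MPS or an isometric PEPS~\cite{ZP} is a sequence of isometries applied to its center. In that case $\sE_r\le(1+\eps\sqrt s)^n-1$, so $\rho(\T)\ge1/(2n\sqrt s)$.
\end{example}

Coarse-graining turns independent errors into correlated ones. We therefore work with a larger class of errors.

\begin{definition}[Defects and noise]\label{d.noise}
The legs of a set $X$ of sites are its physical legs and the bonds with exactly one end in $X$. A \emph{defect} on $X$ is a tensor $\Theta$ with these legs. We write $\T[\Theta]$ for the output obtained when $\Theta$ replaces the sub-network on $X$. A \emph{noise of strength $\eps$} is a family $\Delta=(\Delta_X)$ of defects, one for every set $X$, such that $\Delta_\emptyset=1$,
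\[
\|\Delta_X\|\le\eps^{|X|},\qquad\text{and}\qquad \Delta_{X\cup X'}=\Delta_X\otimes\Delta_{X'}
\]
whenever $X$ and $X'$ are disjoint and no bond joins them. The noisy output is
\[
\Psi(\T,\Delta)=\sum_X\T[\Delta_X].
\]
\end{definition}

\begin{lemma}[Perturbations are noise]\label{l.noise}
If $\|\delta^{(v)}\|\le\eps$ for all $v$, then the network with sites $T^{(v)}+\delta^{(v)}$ has output $\Psi(\T,\Delta)$ for a noise $\Delta$ of strength $\eps$.
\end{lemma}

\begin{proof}
Expand by multilinearity, and let $\Delta_X$ be the contraction of the $\delta^{(v)}$ with $v\in X$.
\end{proof}

To \emph{pin} a site is to replace its tensor by a product of basis vectors. Every standard basis tensor on the legs of $X$ is obtained by pinning the sites of $X$, with $e_0$ at both ends of each bond inside $X$.

\begin{lemma}[Bounds within the stability radius]\label{l.rad}
Let the sites of $\T$ have norm at least $1$ and at most $s$ entries, and let $0<\eps\le\rho\le\rho(\T)$. Let $\T'$ be obtained from $\T$ by an $\eps$-perturbation, and let $T'$ be its output. Then $\|T'-T\|\le(\eps/\rho)\|T\|$. Moreover, every defect $\Theta$ on a nonempty set $S$ satisfies
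\[
\|\T'[\Theta]\|\le(s/\rho)^{|S|}\,\|\Theta\|\,\|T\|.
\]
\end{lemma}

\begin{proof}
Let $T(z)$ be the output with sites $T^{(v)}+z\delta^{(v)}$. The polynomial $T(z)-T$ vanishes at $0$ and has norm at most $\|T\|$ for $|z|\le\rho/\eps$. The Schwarz lemma gives the first bound.

The defect $\Theta$ is a combination of at most $s^{|S|}$ pinnings $(E^{(v)})_{v\in S}$, with coefficients of modulus at most $\|\Theta\|$. Fix one pinning. For signs $\sigma\in\{\pm1\}^S$, let $T_\sigma$ be the output with $T^{(v)}+\sigma_v\rho E^{(v)}$ on $S$ and the sites of $\T'$ elsewhere. Then $\|T_\sigma-T\|\le\|T\|$. The average of $(\prod_v\sigma_v)(T_\sigma-T)$ over $\sigma$ is $\rho^{|S|}$ times the pinned output. This gives the second bound.
\end{proof}

The encoding will be defined on a finite collection of tensors.

\begin{definition}[Elementary PEPS]
A tensor is \emph{elementary} if its legs are single qubits and its entries lie in $\{0,\pm1,\pm\ii\}$. An \emph{elementary PEPS} has bond dimension two on every lattice edge, at most one physical qubit per site, and elementary sites.
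\end{definition}

An elementary PEPS has finitely many possible site tensors, each of norm at most $\sqrt{32}<6$.

\begin{lemma}[Elementary realization]\label{l.real}
\emph{(a)} Let $F(x)=\sum_{j=0}^3\ii^jn_j(x)$, where the $n_j(x)$ are nonnegative integers computed in binary from the bits $x$ by a Boolean circuit of size $\sigma$, counting inputs and outputs. Then $F$ is the output of a network of $O(\sigma)$ elementary tensors with at most three legs each.

\emph{(b)} Consider a network of $\sigma$ such tensors. Let each open leg be declared physical or be assigned to a side of a square, with the legs on each side ordered. For every $m\ge C\sigma^C$, the network can be drawn on an $m\times m$ patch of elementary sites as follows. Each site holds one of the tensors or at most two wire segments, and has at most one physical leg. The legs assigned to a side leave through consecutive bonds starting at its midpoint. Every unused leg carries $e_0$.
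\end{lemma}

\begin{proof}
We have $F(x)=\sum_{j,y}\ii^j\,[\,y<n_j(x)\,]$, where $y$ runs over the nonnegative integers with as many digits as the $n_j$. Take a circuit for the condition in brackets. Replace each gate by the indicator of its truth table and each fan-out by a copy tensor. Contract the output with $e_1$, the digits of $y$ with $(1,1)$, and the low and high digits of $j$ with $(1,\ii)$ and $(1,-1)$. This proves (a).

Part (b) is the usual grid drawing of a graph of degree three with crossings allowed. Place the tensors far apart, and reserve separate lattice lines for the segments of different wires. A segment is an identity matrix and a crossing is a product of two, so all sites are elementary.
\end{proof}

\section{Fault-Erasing Encodings of Tensor Networks}\label{s.enc}

A faulty site can change the value on a bond, and it can weight that value by a factor that depends on it. We prevent the first effect by repeating every value, and the second by splitting it into random shares. Fix $M=31$ and define
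\[
Ve_x=\sum_{\substack{a\in\{0,1\}^M\\ a_1\oplus\cdots\oplus a_M=x}}(e_{a_1}\otimes\cdots\otimes e_{a_M})^{\otimes M},\qquad x\in\{0,1\}.
\]
This maps one qubit to $M^2$ qubits, arranged as $M$ layers of $M$ shares. It satisfies $V^{\mathsf T}V=2^{M-1}I$.

\subsection{Encoding a single site}

Let $g$ be a site of an elementary PEPS, with set of legs $J$. Put $\Omega=\{0,1\}^J\times\{0,1\}$, and call the last coordinate the \emph{private bit}. Define $f:\Omega\to\mathbb Z_4$ by $f(x,y)=c$ if $g(x)=\ii^c$, and by $f(x,y)=2y$ if $g(x)=0$. Then
\begin{equation}\label{eq.phase}
\ii^{f(x,0)}+\ii^{f(x,1)}=2g(x).
\end{equation}
We introduce shares $a_1,\dots,a_M\in\Omega$ and tables $\tau_{jk},\mu_{jk}:\Omega\to\mathbb Z_4$. For each \emph{row} $j$ and \emph{column} $k$ in $\{1,\dots,M\}$ we impose the equation
\begin{equation}\label{eq.cell}
\tau_{jk}(u)=\tau_{j-1,k}(u\oplus a_j)+\mu_{j,k-1}(u)-\mu_{jk}(u)\qquad\text{for all }u\in\Omega.
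\end{equation}
The boundary tables are fixed as $\tau_{01}=f$, $\tau_{0k}=0$ for $k>1$, and $\mu_{j0}=\mu_{jM}=0$. The shares and the remaining tables $\mu$ can be chosen freely, and they determine the tables $\tau$. Summing \eqref{eq.cell} over $k$ and using induction on $j$, we find that every solution satisfies
\begin{equation}\label{eq.sum}
\sum_k\tau_{Mk}(0)=f(a_1\oplus\cdots\oplus a_M).
\end{equation}

\begin{definition}[Gadget]\label{d.gadget}
The gadget of $g$ is a network of $M^3$ tensors called \emph{cells}, indexed by a row $j$, a column $k$ and a layer $l$. A \emph{state} of the cell $(j,k,l)$ is a tuple $(a_j,\tau_{j-1,k},\tau_{jk},\mu_{j,k-1},\mu_{jk})$ that satisfies \eqref{eq.cell} and the boundary conditions. The legs carry the following data, written in binary.
\begin{itemize}
\item A bond between $(j,k,l)$ and $(j,k+1,l)$ carries $(a_j,\mu_{jk})$.
\item A bond between $(j,k,l)$ and $(j+1,k,l)$ carries $\tau_{jk}$.
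\item For every $l'\neq l$, a bond between $(j,k,l)$ and $(j,k,l')$ carries the whole state.
\item For every $e\in J$, an open leg of $(j,1,l)$ carries the coordinate $a_j(e)$.
\end{itemize}
An entry of a cell is zero unless all its legs agree with one state. In that case the entry is $\ii^{\tau_{Mk}(0)}$ for the cells $(M,k,1)$, and $1$ for all other cells. If $g$ has a physical leg, its $M^2$ open legs are contracted with one more tensor $V^{\mathsf T}$, called the \emph{decoder}.
\end{definition}

By \eqref{eq.phase} and \eqref{eq.sum}, the gadget contracts to a positive multiple of $g$ with $V$ applied to each bond.

\begin{lemma}[Erasure of faulty cells]\label{l.cells}
Let $U$ be a set of sites of an elementary PEPS that contains at most one physical leg, and let $g_U$ be its contraction. Replace the sites of $U$ by their gadgets, join these along the bonds inside $U$, and apply $V^{\mathsf T}$ on every bond leaving $U$. Then replace fewer than $M$ cells, and the decoder if there is one, by arbitrary tensors. The result contracts to $w\,g_U$. Here $w$ is a scalar if $U$ has no physical leg, and a $2\times2$ matrix on that leg otherwise.
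\end{lemma}

\begin{proof}
Choose a row $j_0$, a column $k_0$ and a layer $l_0$ that contain no replaced cell in any of the gadgets. A \emph{configuration} $\omega$ is a solution of \eqref{eq.cell} for every gadget, such that the two gadgets at each bond inside $U$ assign the same shares to that bond. Adding the shares gives a list $\xi(\omega)$ of \emph{logical bits}. There is one for each bond meeting $U$, one for each private bit, and one for the physical leg. The \emph{view} of $\omega$ consists of the states that it assigns to the positions of the replaced cells, together with the shares of the physical leg.

Consider a nonzero term of the contraction. Layer $l_0$ is intact, so its states form a configuration $\omega$. Every other intact cell has a bond to its copy in layer $l_0$, and therefore has the same state as that copy. Each tensor $V^{\mathsf T}$ on a bond leaving $U$ forces its legs to agree with layer $l_0$, and forces its outer index to be the logical bit. Thus $\omega$ determines all legs of the intact cells and of these tensors. Conversely, every configuration gives one such assignment.

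Contract the replaced cells and the decoder with each other. The result is evaluated at the open physical index $x'$ and at leg values that are determined by the view. The phases missing from the replaced cells are also determined by the view. By \eqref{eq.sum}, there is therefore a function $h$ such that the full contraction equals
\begin{equation}\label{eq.view}
\sum_{\xi}\ \prod_{v\in U}\ii^{f_v(\xi)}\sum_{\omega:\ \xi(\omega)=\xi}h\bigl(x',\operatorname{view}(\omega)\bigr).
\end{equation}
The first sum runs over the lists $\xi$ with the prescribed values on the bonds leaving $U$.

We claim that the inner sum depends on $\xi$ only through the bit of the physical leg. Let $e$ be any other logical bit. In the one or two gadgets that contain $e$, flip $a_{j_0}(e)$. Then solve \eqref{eq.cell} again, allowing only the tables $\mu_{j_0k}$ with $1\le k<M$ and $\tau_{jk_0}$ with $j\ge j_0$ to change. The equations $(j_0,k)$ with $k\ne k_0$ determine these tables $\mu$ uniquely, working inward from the two ends of the row. The equations $(j,k_0)$ with $j\ge j_0$ then determine these tables $\tau$, working down the column. No other equation contains a changed variable. By uniqueness, this operation is an involution on configurations. It flips only the bit $e$ of $\xi$. It preserves the view, because no replaced cell lies in row $j_0$ or column $k_0$. This proves the claim.

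The inner sum is thus a function $w'(x',x)$ of $x'$ and the physical bit $x$, or a constant $w'$ if there is no physical leg. Summing over the private bits with \eqref{eq.phase}, we see that \eqref{eq.view} equals $2^{|U|}w'g_U$.
\end{proof}

\subsection{Encoding a PEPS}

Realize each cell and decoder separately by Lemma~\ref{l.real}(a), and draw the whole gadget by Lemma~\ref{l.real}(b). There are finitely many tensors $g$, so a single patch size $m_0$ serves for all. We call this patch the \emph{tile} of $g$. It contracts to a positive multiple of $g$ with a real isometry $W$ applied to each bond. Up to normalization, $W$ is $V$ tensored with copies of $e_0$.

\begin{definition}[Encoded network]\label{d.enc}
Let $\N$ be an elementary PEPS. First form $\N^\circ$ by replacing each site $g$ with a $32\times32$ array. The array holds $g$ at position $(16,16)$, continues the bonds of $g$ by straight wires, and has $e_0$ on all other legs. Next replace every site of $\N^\circ$ by its tile. The result is the elementary PEPS $\N^+$. The $32\times32$ tiles that come from a site $v$ of $\N$ form the \emph{block} of $v$, which has side $\ell=32m_0$. We write $\N^{(t)}$ for the result of $t$ successive encodings.
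\end{definition}

Contracting the tiles of a block gives
\begin{equation}\label{eq.block}
\text{block of }v\ =\ \gamma_v\,\widetilde W^{\otimes\deg v}g_v .
\end{equation}
Here $\widetilde W$ is a fixed real isometry acting on the bonds, and $\gamma_v>0$ takes finitely many values. So the output of $\N^+$ is $\gamma=\prod_v\gamma_v$ times the output of $\N$.

\begin{definition}[Links and clusters]
Two sites of $\N^+$ are \emph{linked} if their tiles coincide or share a side. A \emph{cluster} is a nonempty set of sites that is connected under this relation. It is \emph{small} if it has at most $15$ sites. The \emph{components} of a set are the maximal clusters contained in it.
\end{definition}

Sites joined by a bond are linked. Tiles with a physical leg are at least $32$ tiles apart, so a small cluster meets at most one of them.

\begin{lemma}[Erasure of small defects]\label{l.erase}
Let $X$ be a subset of a small cluster, and let $\Theta$ be a defect on $X$. There is $w$ with $\|w\|_2\le C\|\Theta\|$ such that
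\[
\N^+[\Theta\otimes\Theta']=w\,\N^+[\Theta']
\]
for every defect $\Theta'$ on every set $X'$ that has no site linked to a site of $X$. If $X$ meets a tile with a physical leg, then $w$ is a matrix on that leg. Otherwise $w$ is a scalar.
\end{lemma}

\begin{proof}
The defect $\Theta$ has a bounded number of entries, so by linearity we may assume that it pins the sites of $X$. Pinning an unused leg contributes a factor $0$ or $1$. Pinning a tensor changes the cell or decoder to which it belongs. Pinning a wire segment inserts a matrix on the wire, and we absorb this matrix into a cell or decoder at an end of the wire in the same tile. A site holds at most two segments, so at most $30<M$ cells change.

Let $U$ be the set of sites of $\N^\circ$ whose tiles meet $X$. These tiles contain no site of $X'$. Every other tile that shares a side with one of them avoids $X\cup X'$, and therefore applies $W^{\mathsf T}$ on the common side. By Lemma~\ref{l.cells}, the pinning multiplies the resulting sub-network by some $w$, which does not depend on $\Theta'$. Only finitely many such pinned sub-networks occur, so $\|w\|_2\le C$.
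\end{proof}

\section{Worst-Case Perturbation Bounds for Encoded Networks}\label{s.red}

We now show that one encoding squares the strength of the noise. The statement is an exact identity, and it assumes nothing about the conditioning of $\N$.

\begin{theorem}[Level reduction]\label{t.red}
There is an absolute constant $K\ge2$ with the following property. Let $\N$ be an elementary PEPS with $n$ sites and $p$ physical legs. Let $\Delta$ be a noise of strength $\eps\le1/K$ on $\N^+$. Then there is a noise $\Delta'$ of strength $K\eps^2$ on $\N$ such that
\[
\Psi(\N^+,\Delta)=\gamma\,e^{\zeta}\,(A_1\otimes\cdots\otimes A_p)\,\Psi(\N,\Delta'),
\]
where $|\zeta|\le Kn\eps$ and $\|A_q-I\|_2\le K\eps$ for all $q$.
\end{theorem}

\begin{corollary}[Repeated encoding]\label{c.iter}
Let $\N^{(t)}$ have $N$ sites, and let $\gamma_t$ be the product of the factors $\gamma$ of its $t$ encodings. For every noise $\Delta$ of strength $\eps\le1/(2K)$ on $\N^{(t)}$, there is a noise $\Delta'$ of strength $2^{1-2^t}\eps$ on $\N$ such that
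\[
\Psi(\N^{(t)},\Delta)=\gamma_t\,e^{\zeta}\,(A_1\otimes\cdots\otimes A_p)\,\Psi(\N,\Delta'),
\]
where $|\zeta|\le 2KN\eps$ and $\|A_q-I\|_2\le4K\eps$ for all $q$.
\end{corollary}

\begin{proof}
We will multiply the noisy output by a product of counterterms, one for each small cluster. They are chosen so that all terms with an isolated small cluster cancel.

\smallskip\noindent\emph{Step 1: choice of the counterterms.}
For a small cluster $Z$, let $\mathfrak A_Z$ be the algebra of matrices on the physical leg in the tiles that $Z$ meets. If there is no such leg, let $\mathfrak A_Z=\mathbb C$. For $X\subseteq Z$, let $w_X\in\mathfrak A_Z$ be the factor that Lemma~\ref{l.erase} assigns to $\Delta_X$, with $w_\emptyset=1$. It does not depend on $Z$, and $\|w_X\|_2\le C\eps^{|X|}$.

We define an element $u_Y\in\mathfrak A_Y$ for every small cluster $Y$. All products over small clusters are taken in one fixed order, with larger clusters on the left. For a family $\Y$ of small clusters, which may overlap, put $u_\Y=\prod_{Y\in\Y}u_Y$. The \emph{support} of a pair $(X,\Y)$ is the union of $X$ and the members of $\Y$. We require that
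\begin{equation}\label{eq.cancel}
\sum_{\operatorname{supp}(X,\Y)=Z}u_\Y\,w_X=0
\qquad\text{and}\qquad
\|u_Z\|_2\le C\eps^{|Z|}
\end{equation}
for every small cluster $Z$.

We construct $u_Z$ by induction on $|Z|$. The terms of the sum with $Z\in\Y$ add up to $u_ZB_Z$, where
\[
B_Z=\Bigl(\prod_{Y\subsetneq Z}(1+u_Y)\Bigr)\sum_{X\subseteq Z}w_X\ \in\ \mathfrak A_Z .
\]
We have $\|B_Z-1\|_2\le C\eps$, so $\|B_Z^{-1}\|_2\le2$ when $K$ is large. The other terms involve only smaller clusters. Their number is bounded, and each has norm at most $C\eps^{|X|+\sum_{Y\in\Y}|Y|}\le C\eps^{|Z|}$. If $R_Z$ is their sum, then $u_Z=-R_ZB_Z^{-1}$ satisfies \eqref{eq.cancel}. The induction has $15$ stages, so the constants remain absolute.

Let $\Upsilon=\prod_Y(1+u_Y)$, the product over all small clusters. A bounded number of small clusters meet any given block. Each factor is within $C\eps$ of the identity, and is a scalar or acts on one physical leg. Hence
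\begin{equation}\label{eq.ups}
\Upsilon^{-1}=e^\zeta A_1\otimes\cdots\otimes A_p,\qquad|\zeta|\le Cn\eps,\qquad\|A_q-I\|_2\le C\eps .
\end{equation}

\smallskip\noindent\emph{Step 2: cancellation.}
Expanding the product gives
\begin{equation}\label{eq.expand}
\Upsilon\,\Psi(\N^+,\Delta)=\sum_{(X,\Y)}u_\Y\,\N^+[\Delta_X].
\end{equation}
Fix a set $Z$ that has a small component $Z_0$. A cluster contained in $Z$ lies in a single component. So a pair with support $Z$ is the same as a pair $(X_0,\Y_0)$ with support $Z_0$ together with a pair $(X_1,\Y_1)$ with support $Z\setminus Z_0$.

No site of $Z_0$ is linked to a site of $Z\setminus Z_0$. In particular $\Delta_X=\Delta_{X_0}\otimes\Delta_{X_1}$. The two sets meet no common tile, so their counterterms commute. Lemma~\ref{l.erase} now gives
\[
u_\Y\,\N^+[\Delta_X]=u_{\Y_1}\,\bigl(u_{\Y_0}w_{X_0}\bigr)\,\N^+[\Delta_{X_1}].
\]
The sum over $(X_0,\Y_0)$ vanishes by \eqref{eq.cancel}. We may therefore restrict \eqref{eq.expand} to the \emph{surviving} pairs, those for which every component of the support has at least $16$ sites. The empty pair is one of them.

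\smallskip\noindent\emph{Step 3: surviving pairs meet few blocks.}
Consider a cluster with $r\ge16$ sites. It meets a connected set of at most $r$ tiles. A walk around a spanning tree lists these tiles in a sequence of length less than $2r$, in which consecutive tiles share a side. Cut the sequence into at most $r/16+1$ pieces of at most $32$ tiles. Each piece meets at most four blocks. So the cluster meets at most $r/4+4\le r/2$ blocks. Adding over the components, we find that if the support $Z$ of a surviving pair meets exactly the blocks of a set $S$ of sites of $\N$, then
\begin{equation}\label{eq.gain}
|Z|\ge2|S|.
\end{equation}

\smallskip\noindent\emph{Step 4: the new noise.}
For such a pair, contract the blocks of $S$ with $\Delta_X$ inserted. Apply $u_\Y$, which acts only on physical legs in these blocks. Apply $\widetilde W^{\mathsf T}$ on each bond of $\N$ leaving $S$, and divide by $\prod_{v\in S}\gamma_v$. The result is a defect $\Theta_{X,\Y}$ on $S$. The remaining blocks are intact, so \eqref{eq.block} gives
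\[
u_\Y\,\N^+[\Delta_X]=\gamma\,\N[\Theta_{X,\Y}].
\]
Let $\Delta'_S$ be the sum of $\Theta_{X,\Y}$ over the surviving pairs whose support meets exactly the blocks of $S$. Then $\Delta'_\emptyset=1$ and
\begin{equation}\label{eq.new}
\Upsilon\,\Psi(\N^+,\Delta)=\gamma\sum_S\N[\Delta'_S].
\end{equation}

The blocks of $S$ contain $\ell^2|S|$ sites and at most $C|S|$ small clusters. So $\Delta'_S$ has at most $C^{|S|}$ terms, and $|\Y|\le C|S|$ in each of them. By \eqref{eq.cancel} and \eqref{eq.gain},
\[
\|\Theta_{X,\Y}\|\le C^{|S|}\eps^{|X|+\sum_{Y\in\Y}|Y|}\le C^{|S|}\eps^{|Z|}\le(C\eps^2)^{|S|}.
\]
Thus $\|\Delta'_S\|\le(K\eps^2)^{|S|}$ when $K$ is large.

Suppose that $S=S_1\cup S_2$, where $S_1$ and $S_2$ are disjoint and no bond of $\N$ joins them. Then no site in the blocks of $S_1$ is linked to a site in the blocks of $S_2$. A surviving pair for $S$ is therefore the same as a surviving pair for $S_1$ together with one for $S_2$, and $\Theta_{X,\Y}$ is the tensor product of their defects. Hence $\Delta'_S=\Delta'_{S_1}\otimes\Delta'_{S_2}$, and $\Delta'$ is a noise. The theorem follows from \eqref{eq.ups} and \eqref{eq.new}.

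For the corollary, apply the theorem $t$ times. After $j$ steps the strength is $\eps(K\eps)^{2^j-1}\le2^{1-2^j}\eps$, and these numbers add up to at most $2\eps$. The exponents $\zeta$ add. The matrices on each leg multiply to a matrix within $e^{2K\eps}-1\le4K\eps$ of the identity.
\end{proof}

\begin{remark}\label{r.double}
The proof uses only the geometry of the tiles, a bound on the norms of the sites, identity \eqref{eq.block} and Lemma~\ref{l.erase}. All of these hold for the doubled networks, in which every site $g$ is replaced by $g\otimes\bar g$. Indeed, a basis defect of a doubled network is a product of basis defects of its two factors, so Lemma~\ref{l.erase} applies to each factor and extends by linearity. Theorem~\ref{t.red} and Corollary~\ref{c.iter} therefore hold for doubled networks, with a larger $K$, with $\gamma^2$ in place of $\gamma$, and with $4\times4$ matrices $A_q$.
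\end{remark}

\section{Error Bounds for PEPS and General Tensor Networks}\label{s.main}

We state the threshold theorem for PEPS and for general graphs, and then prove the two statements together. The entries of the given network are arbitrary complex numbers.

\begin{theorem}[Threshold theorem for PEPS]\label{t.main}
There are absolute constants $\eps_0>0$ and $C$ with the following property. Let $\T$ be a PEPS with $n$ sites, at most $s\ge2$ entries per site, $p$ physical qubits and output $T\ne0$. Let $0<\rho\le\rho(\T)$ and $0<\eta\le1/2$. Then there are an integer
\[
R\le\Bigl(s\log_2\frac n{\rho\eta}\Bigr)^C
\]
and a PEPS $\cP$ of bond dimension two whose output is exactly $T$. It has $N=nR^2$ sites, and each site of $\T$ is replaced by an $R\times R$ square that carries its physical qubits. For every $\eps\le\eps_0$, every $\eps$-perturbation of $\cP$ has output
\begin{equation}\label{eq.main}
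\hat P=e^\zeta\,(A_1\otimes\cdots\otimes A_p)\,(T+E),
\end{equation}
where
\[
|\zeta|\le CN\eps,\qquad\|A_q-I\|_2\le C\eps\le\tfrac13,\qquad\|E\|\le\eta\eps\|T\|.
\]
If the entries of $\T$ have rational real and imaginary parts, then $\cP$ can be computed from $\T$, $\rho$ and $\eta$ in time polynomial in $N$ and the input length.
\end{theorem}

\begin{corollary}[Threshold theorem for general networks]\label{c.gen}
Let $\T$ be a network on any graph, with $n$ sites, at most $s\ge2$ entries per site and output $T\ne0$. For $0<\eta\le1/2$, there is a PEPS $\cP$ of bond dimension two with output $T$ and
\[
N\le\Bigl(ns\log_2\frac{\Gamma(\T)}\eta\Bigr)^C
\]
sites, for which \eqref{eq.main} holds with the same bounds. If the entries of $\T$ are Gaussian integers, then a PEPS of bond dimension two with output $T$ that satisfies \eqref{eq.main} can be computed in time polynomial in the input length and $\log(1/\eta)$.
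\end{corollary}

\begin{proof}
We encode the leading digits of the entries. The remaining digits are supplied through extra legs, where errors have a negligible effect.

\smallskip\noindent\emph{Construction.}
Rescaling sites does not affect relative perturbations. So we may rescale by powers of two and assume $1\le\|T^{(v)}\|<2$. For an integer $b$ chosen below, write
\[
2^bT^{(v)}=G^{(v)}+H^{(v)},
\]
where $G^{(v)}$ has Gaussian integer entries and the entries of $H^{(v)}$ have modulus at most $1$. Define a tensor $F^{(v)}(\alpha;y)$ with the legs $\alpha$ of $T^{(v)}$ and one further qubit $y_\beta$, called a \emph{tuning leg}, for every entry $\beta$ of $T^{(v)}$. It equals $G^{(v)}_\alpha$ if $y=0$. It equals $1$ if $y_\alpha$ is the only nonzero bit of $y$, and it is $0$ otherwise. For any numbers $c_\beta$, contracting each tuning leg with $(1,c_\beta)$ gives the tensor with entries $G^{(v)}_\alpha+c_\alpha$.

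By Lemma~\ref{l.real}, each $F^{(v)}$ can be drawn on an $m\times m$ patch with $m\le(sb)^C$. These patches form an elementary PEPS $\N$, in which the tuning legs count as physical. Take $\N^{(t)}$, with $t\ge1$ chosen below. Contract each tuning leg with $h_{v\beta}=(1,H^{(v)}_\beta)$, absorbing this vector into the site that carries the leg. Finally, divide one site by $2^{bn}\gamma_t$. The result is $\cP$, and its output is $T$.

\smallskip\noindent\emph{Reduction to $\N$.}
Before the final division, the sites of $\cP$ have norm at most $8$. A perturbation $\delta$ of a site that absorbed $h_{v\beta}$ is produced by the perturbation $\delta\otimes e_0$ of the same site of $\N^{(t)}$. By Lemma~\ref{l.noise}, an $\eps$-perturbation of $\cP$ thus comes from a noise of strength $8\eps$ on $\N^{(t)}$. For small $\eps_0$, Corollary~\ref{c.iter} turns it into a scalar, a matrix on each physical leg of $\N$, and a noise $\Delta'$ on $\N$ of strength
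\[
\eps'=2^{4-2^t}\eps .
\]
The matrix $A$ on a tuning leg satisfies $h_{v\beta}A=\lambda\,(1,H'^{(v)}_\beta)$, where
\[
|\lambda-1|\le C_1\eps,\qquad|H'^{(v)}_\beta-H^{(v)}_\beta|\le C_1\eps\le\tfrac12
\]
for an absolute constant $C_1\ge1$. There are at most $N$ factors $\lambda$, and we absorb them into $e^\zeta$. This gives \eqref{eq.main}, where $T+E$ is $2^{-bn}\Psi(\N,\Delta')$ with the tuning legs contracted against the vectors $(1,H'^{(v)}_\beta)$.

\smallskip\noindent\emph{The residual.}
The term $X=\emptyset$ of $\Psi(\N,\Delta')$ gives the output $T'$ of the network $\T'$ with sites $2^{-b}(G^{(v)}+H'^{(v)})$. Let $b$ be the least integer with
\begin{equation}\label{eq.b}
C_1s\,2^{-b}\le\rho\eta/2 .
\end{equation}
Then $\T'$ is a $(\rho\eta\eps/2)$-perturbation of $\T$. By Lemma~\ref{l.rad}, $\|T'-T\|\le\eta\eps\|T\|/2$.

Group the other terms by the set $S$ of patches that $X$ meets. For a given $S$ there are at most $2^{m^2|S|}$ sets $X$, and each has $|X|\ge|S|$. The sites of $\N$ have norm at most $6$. Each carries at most one tuning vector, of norm at most $2$. The group therefore contributes $\T'[\Theta_S]$ for a defect with $\|\Theta_S\|\le(24^{m^2}\eps')^{|S|}$. Put $\theta=24^{m^2}s\eps'/\rho$. Let $t\ge1$ be the least integer for which $4n\theta\le\eta\eps$; this condition does not depend on $\eps$. Lemma~\ref{l.rad} gives
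\[
\sum_{S\ne\emptyset}\|\T'[\Theta_S]\|\le\bigl((1+\theta)^n-1\bigr)\|T\|\le2n\theta\|T\|\le\eta\eps\|T\|/2 .
\]
Hence $\|E\|\le\eta\eps\|T\|$.

\smallskip\noindent\emph{Size.}
We have $b=O(\log(s/(\rho\eta)))$ and $2^t=O(m^2+\log(ns/(\rho\eta)))$. So $R=m\ell^t=m\,(2^t)^{\log_2\ell}$ satisfies the stated bound. The construction consists of rounding, drawing circuits and substituting fixed blocks. The number $\gamma_t$ is a power of two with exponent $O(N)$, which is read off from the blocks. This gives the running time and proves the theorem.

\smallskip\noindent\emph{General graphs.}
Place the sites of $\T$ far apart on a grid. Merge the bonds of each site into a single bond, split it again with identity tensors, and route the original bonds with crossings. This gives a PEPS with the same output and $n'\le(ns)^C$ sites. The added sites have at most $s^4$ entries, all equal to $0$ or $1$. So $\Gamma$ grows by a factor of at most $s^{2n'}$. Now apply the theorem with the lower bound \eqref{eq.rad} as $\rho$. If the entries are Gaussian integers, then $\|T\|\ge1$. We may then use $\prod_v\|T^{(v)}\|$ in place of $\Gamma(\T)$, and its logarithm is polynomial in the input length.
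\end{proof}

\begin{remark}
By Example~\ref{ex.rad}, for a canonical MPS or an isometric PEPS with sites of bounded size, $R$ is polylogarithmic in $n/\eta$. The theorem also covers perturbations that enlarge the bonds of $\cP$ by any amount, with the unperturbed sites padded by zeros. In Lemma~\ref{l.noise} one then restricts the legs of $\Delta_X$ to their original range, which does not increase the norm.
\end{remark}

\section{Error in Tensor Network Methods}\label{s.meth}

\subsection{Attainable accuracy}

Let $P^{(v)}$ be a site of $\cP$. Its environment $M_v$ is the linear map that takes the tensor at $v$ to the output. The amplification factor of~\cite{ZS} is $\|M_v\|_2\|P^{(v)}\|/\|T\|$. It is always at least $1$, and it equals $1$ at the center of a canonical form.

\begin{corollary}[Worst-case relative error]\label{c.err}
Let $\cP$ be the network constructed in Theorem~\ref{t.main}, with $p\ge1$. Every $\eps$-perturbation with $\eps\le\eps_0$ satisfies
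\[
\sE_r(\cP,\delta)\le e^{CN\eps}-1,
\qquad
\min_{z\in\mathbb C}\frac{\|z\hat P-T\|}{\|T\|}\le e^{Cp\eps}-1 .
\]
Moreover, $\|M_v\|_2\|P^{(v)}\|\le C\|T\|$ for every site $v$.
\end{corollary}

\begin{proof}
The two displayed bounds follow from \eqref{eq.main}, since $\|A_1\otimes\cdots\otimes A_p-I\|_2\le e^{Cp\eps}-1$ and $p\le N$.

For the last claim, let $\delta$ be a tensor at $v$ with $\|\delta\|=\|P^{(v)}\|$. As in the previous proof, it comes from a defect of norm at most $8$ on one site of $\N^{(t)}$. By Lemma~\ref{l.erase}, this defect acts as some $w$ with $\|w\|_2\le C$. If $w$ is a scalar or acts on a qubit of $T$, then $M_v\delta=wT$. Otherwise $w$ acts on a tuning leg $(u,\beta)$. Write $h_{u\beta}w=c\,h_{u\beta}+c'(0,1)$, where $|c|,|c'|\le C$. Then $M_v\delta=cT+c'2^{-b}\,\T[e_\beta]$, where $e_\beta$ is a basis tensor at the site $u$. By Lemma~\ref{l.rad} and \eqref{eq.b}, its norm is at most $C\|T\|$.
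\end{proof}

The first bound is optimal up to the constant in the exponent. In any network with $N$ sites, multiplying each site by $1+\eps$ gives relative error $(1+\eps)^N-1$. The second bound shows that, once the normalization is disregarded, the error bound does not grow with the number of added sites.

\subsection{Contraction with backward error}

An algorithm has backward error $\eps$ if its answer is correct for some $\eps$-perturbation of its input. Contracting PEPS is hard in the worst case~\cite{SWVC}, and one might hope that this is caused by badly conditioned instances. The next result rules this out.

\begin{theorem}[Hardness with constant backward error]\label{t.hard}
There is an absolute constant $\eps_1>0$ such that, for every fixed power of two $d\ge2$, the following task is \#P-hard under polynomial-time Turing reductions. The input is a PEPS with bond dimension two, physical dimension $d$ at every site, entries in $\{0,\pm1,\pm\ii\}$ and nonzero output, together with one physical qubit. The task is to return, with error at most $1/40$ in each entry, the normalized density matrix of that qubit in some $\eps_1$-perturbation of the input. The solver may choose the perturbation.
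\end{theorem}

\begin{proof}
Let $\N$ be an elementary PEPS with $n$ sites and one physical qubit, whose output $\psi$ has $\|\psi\|\ge1$. Bring every site of $\N^{(t)}$ to physical dimension $d$ by adding qubits in the state $e_0$. Apply an $\eps$-perturbation and trace out the added qubits. The unnormalized density matrix is the output of the doubled network, with each site $g\otimes\bar g$ changed by at most $36(2\eps+\eps^2)$ in norm. For small $\eps$, Remark~\ref{r.double} shows that it is a nonzero multiple of
\[
A(\psi\otimes\bar\psi+E),\qquad\|A-I\|_2\le C\eps,\qquad\|E\|\le C^n2^{-2^t}\eps .
\]
The bound on $E$ follows by estimating each of the $2^n-1$ remaining terms by the product of the norms of its tensors. A choice of $t$ with $2^t=O(n)$ gives $\|E\|\le\eps$, and $\N^{(t)}$ then has polynomial size. So for small $\eps_1$, every $\eps_1$-perturbation has nonzero output, and its normalized density matrix is within $1/40$ of $\varrho=\psi\psi^*/\|\psi\|^2$ in each entry. A solver therefore returns $\varrho$ with error at most $1/20$ in each entry.

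Let $y$ be the number of satisfying assignments of a Boolean formula $\phi$ in $k\ge1$ variables. Suppose that we know an integer $y_0$ with $|y-y_0|\le2^j$, starting with $y_0=0$ and $j=k$. Put
\[
F(0,x)=2^j\,[x=0],\qquad F(1,x)=\phi(x)-y_0\,[x=0].
\]
Realize $F$ by Lemma~\ref{l.real}, with the legs $x$ contracted against $(1,1)$. This gives an elementary PEPS of polynomial size with output $\psi=(2^j,\,y-y_0)$. Here $\varrho_{00}\ge1/2$, and $\varrho_{10}/\varrho_{00}=(y-y_0)/2^j$ has modulus at most $1$. The solver determines this ratio with error at most $0.1/0.45<1/4$. Rounding gives an integer whose distance from $y$ is less than $2^{j-2}+1/2\le2^{j-1}$. We repeat this for $j=k,\dots,1$, and the last step gives $y$.
\end{proof}

\begin{remark}
The hardness persists under any random perturbation of relative size at most $\eps_1$. It also persists for any class of site tensors that can be reached efficiently by such a perturbation. For $d\ge16$, raising the small singular values of each site makes it injective with bounded condition number. Hardness for that class was proved in~\cite{HWM}, using a perturbation that produces depolarizing noise.
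\end{remark}

\section{Lower Bounds on the Number of Sites}\label{s.low}

It is natural to ask whether a better gauge, or larger bonds, could replace the added sites. We show that this fails already for the GHZ state $e_0^{\otimes p}+e_1^{\otimes p}$, which is an MPS of bond dimension two.

\begin{theorem}[Logarithmic overhead is necessary]\label{t.low}
Let $\cP$ be a network on any graph, with $N$ sites and at most $s$ entries per site, whose output $T$ is the GHZ state on $p\ge4$ qubits. Let $0<\eps,\eta<1$. Suppose that for every $\eps$-perturbation there are $2\times2$ matrices $B_q$ with
\[
\|\hat P-(B_1\otimes\cdots\otimes B_p)T\|\le\eta\|\hat P\|.
\]
Then
\[
N\ge\frac{\log(1/\eta)}{2\log(4/\eps)}
\qquad\text{and}\qquad
\frac{5N}p+2\ge\frac{\log(1/\eta)}{2\log(4\sqrt s/\eps)} .
\]
\end{theorem}

\begin{proof}
Scale the sites to norm $1$ and delete the bonds of dimension one. Since $T$ is entangled across every cut, all physical qubits lie in one connected component. Take a spanning tree of it. Pair up $2\lfloor p/2\rfloor$ of the qubits so that the total length of the connecting paths is least. The paths are edge-disjoint, because two paths with a common edge could be paired differently and shortened. So the two shortest paths contain at most $5N/p+2$ sites in total. Say they join qubits $1,2$ and qubits $3,4$.

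Let $S$ be either the set of all sites or the set of sites on these two paths. Put $\kappa=2$ in the first case and $\kappa=2\sqrt s$ in the second. Fix the values of the bonds leaving $S$ so that the contraction of the complement of $S$ has the largest possible norm $\nu>0$. If the complement is empty, then $\nu=1$.

For $v\in S$, define a tensor $D^{(v)}$ as follows. It has a factor $e_0\otimes e_0+e_1\otimes e_1$ along each of the two paths that passes through $v$. It has the chosen values on the bonds leaving $S$, and $e_0$ on its other legs. Then $\|D^{(v)}\|\le2$. Let $\hat P(z)$ be the output after $zD^{(v)}/2$ is added to each site of $S$. For $|z|=\eps$ this is an $\eps$-perturbation, and $\|\hat P(z)\|\le\kappa^{|S|}\nu$.

The coefficient of $z^{|S|}$ in $\hat P(z)$ is $2^{-|S|}\nu$ times the product of two unnormalized Bell pairs, on qubits $1,2$ and $3,4$, and a unit tensor $\chi$ on the other qubits. Contract those other qubits with $\bar\chi$. View the result as a $4\times4$ matrix $Q(z)$, with rows indexed by qubits $1,3$ and columns by qubits $2,4$. Its leading coefficient is $2^{-|S|}\nu I$. By Cauchy's estimate, there is $z$ with $|z|=\eps$ and
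\[
|\det Q(z)|\ge(\eps/2)^{4|S|}\nu^4 .
\]
On the other hand, $(B_1\otimes\cdots\otimes B_p)T$ is a sum of two product tensors. So $Q(z)$ is within $\eta\|\hat P(z)\|$ of a matrix of rank at most two, and
\[
|\det Q(z)|\le\eta^2\|\hat P(z)\|^4\le\eta^2\kappa^{4|S|}\nu^4 .
\]
Hence $|S|\ge\log(1/\eta)/(2\log(2\kappa/\eps))$. The two choices of $S$ give the two bounds.
\end{proof}

\begin{remark}
The conclusion of Theorem~\ref{t.main} implies the hypothesis of Theorem~\ref{t.low} with $2^p\eta$ in place of $\eta$. So as $\eta\to0$ at fixed $\eps$ and $p$, that conclusion requires $\Omega(\log(1/\eta))$ sites at any bond dimension, and $\Omega(\log(1/\eta))$ sites per qubit if the sites have bounded size. The dependence on $\eta$ in Theorem~\ref{t.main} is thus optimal up to the power of the logarithm.
\end{remark}

\section{Conclusion}

Every tensor network with nonzero output has an exact planar representation of bond dimension two with a constant noise threshold. Below the threshold, an arbitrary perturbation of all sites acts as a scalar and one-qubit operators, up to a residual that can be made as small as desired. The instability of the original network enters only through its logarithm, in the number of added sites. Given a lower bound on the stability radius, which is automatic for integer entries, the representation is found without computing a canonical form or any environment. Stability of this kind does not make contraction easy.

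Several questions remain open. Our threshold is extremely small and our exponents are large, so a practical construction would need much smaller gadgets. The correct power of $\log(1/\eta)$ is not determined by Theorems~\ref{t.main} and~\ref{t.low}. For arbitrary complex entries, we also do not know whether the dependence of the size on $\log(1/\rho)$ can be removed.

\end{document}
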